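# Does the Supply Incentive Pay for Itself? Worst-Case Analysis for Lossy Storage and Renewable Investments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mechanism of Zhao, Coyle, Sakti and Botterud leads strategic investors in variable renewable energy (VRE) and energy storage (ES) to the social optimum by paying each a quadratic supply incentive. We ask how the total payment compares with the system cost that the investments save. We assume a linear conventional supply curve whose slope is constant within each day, enough conventional capacity to cover demand, and prices at which simultaneous charging and discharging loses money.

In storage-only markets with two durations, the worst-case ratio of payment to savings is exactly $(1+\eta)/(2\eta)$, where $\eta$ is the round-trip efficiency of the shorter duration. We also find the exact ratio for three durations. For any number of storage technologies with efficiencies at least $\eta\in[1/2,1)$ and durations within a factor $R$, the worst-case ratio lies between $c_\eta R^{\beta^2/7}$ and $eR^{9\beta^2}$, where $\beta=(1-\eta)/(1+\eta)$. Thus any loss makes it unbounded as $R$ grows. These lower bounds allow arbitrarily many periods per day.

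With VRE and one storage technology, we find the exact worst-case ratio for every day length $T\ge2$. It is about 61 for 24 hours and $\eta=0.88$. The same constants govern the price of anarchy when the incentive is withdrawn. The main tool is an inequality between the optimal schedules of two lossy stores, ordered by duration.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $D$, $\gamma\bar p^{cv}$, VOLL | Demand, conventional capacity, value of lost load |
| $a$, $b$, $\lambda$ | Supply slope, supply intercept, shadow price |
| $\eta_i$, $\tau_i$ | Round-trip efficiency and duration of store $i$ |
| $\beta(\eta)$, $\beta_i$ | Loss index $(1-\eta)/(1+\eta)$, and $\beta(\eta_i)$ |
| $A_i$, $\tilde A_i$ | Net output, without and with the lost-load share |
| $B$ | Total supply incentive at a social optimum |
| $\Gamma^*$, $\Gamma^P$ | System-cost savings at the social optimum and without the incentive |
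| $N$ | Minimum number of investors of a type |

## I. Introduction

An investor in low-carbon energy resources (LERs) who can move the market price has a reason to withhold capacity. Zhao, Coyle, Sakti and Botterud [1] remove this reason in two steps. Their P-mechanism charges investors for lost load. Their PI-mechanism also pays investor $i$ the hourly supply incentive $\frac12a\tilde A_i^2$, where $a$ is the slope of the supply curve of conventional energy resources (CERs). The social optimum is then a Nash equilibrium.

This incentive has to be funded. If all outputs are nonnegative, the sum of their squares is at most the square of their sum. When CERs can cover demand, this keeps the bill below the system cost that the investments save. Storage breaks the argument. When a battery charges from a solar farm or from another store, both parties collect the incentive, although together they may deliver nothing to the grid. We therefore ask:

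- *How large can the supply incentive be, relative to the entire cost saving from the investments that it supports?*

### A. Related work

The analysis in [1] proves that the P-equilibrium approaches the optimum as the number of investors grows, and observes that the incentive vanishes in this limit. It gives no bound that is uniform over markets. Equilibria among heterogeneous stores are characterized in [2] and [3], and we use the multiplier description of optimal schedules given in [3].

For a single good with an affine price function, Cournot competition retains at least $2/3$ of the optimal surplus [4]. Our Propositions 1 and 2 adapt that type of estimate, and its dominant-firm-and-fringe example, to outputs of both signs. Subsidizing a firm by the surplus it creates goes back to [5].

For storage, Anunrojwong et al. [6] bound the price of anarchy by $4/3$ for one battery and by $1+1/(n(n+2))$ for $n$ identical batteries. They also treat unequal capacities, and losses under a common partition into charging and discharging periods. They further show that a linear discharge subsidy costs at least as much as it improves the equilibrium. Jiang et al. [7] study the welfare gap for one battery and for identical batteries.

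Our subject is what a common partition excludes: lossy stores that charge while other investors supply. Such cross-charging can be needed in an optimal schedule [8], and storage technologies follow no simple merit order [9].

### B. Contributions

All results concern the model and assumptions of Section II.

*An ordering of lossy stores:* For two stores that respond optimally to the same prices, we prove a sharp bound on how strongly their outputs can oppose each other. It involves only the efficiency of the store with the shorter duration.

*The cost of losses:* For storage-only markets, we find the exact worst-case bill for up to three durations. For efficiencies in $[1/2,1)$, we show that it grows as a power of the range of durations, with an exponent of order $\beta^2$. In particular, no constant bounds the price of anarchy of heterogeneous lossy storage over all horizons.

*Joint VRE and ES investment:* For any VRE mix and one storage technology, we find the exact worst-case bill and price of anarchy in terms of how concentrated the daily VRE output is.

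Section II presents the model, and Section III reduces both quantities to one ratio. Sections IV and V treat storage alone and storage with VRE. Section VI gives numerical values, and Section VII concludes. Proofs are in the appendices.

## II. System Model

### A. Investors and system operator

We use the model of [1]. There are finitely many scenarios $\omega$, each a day of $T$ hours. We omit the indices $\omega$ and $t$ where possible.

A VRE investor builds capacity $X_i$ and supplies $0\le A_i\le\nu_iX_i$, where $\nu_i$ is its availability profile. An ES investor builds power capacity $P_i$ and energy capacity $S_i$, with $S_i/P_i$ in a given interval. Its schedule satisfies

$$0\le p_i^{ch},p_i^{dis}\le P_i,\qquad 0\le e_i\le S_i,\qquad e_i[0]=e_i[T],$$
$$e_i[t]=e_i[t-1]+\eta_i^cp_i^{ch}[t]-p_i^{dis}[t]/\eta_i^d,$$

and $A_i=p_i^{dis}-p_i^{ch}$. Its *efficiency* is $\eta_i=\eta_i^c\eta_i^d\in(0,1]$ and its *duration* is $\tau_i=\eta_i^dS_i/P_i$. Capital costs are linear. Charging and discharging have unit costs $c_i^{ch},c_i^{dis}\ge0$. Investors with identical parameters form a *type*.

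Each investor also carries a share $p_i^{sh}\ge0$ of the lost load, and $\tilde A_i=A_i+p_i^{sh}$. CERs supply $p^{cv}=D-\sum_i\tilde A_i\in[0,\gamma\bar p^{cv}]$, where $D\ge0$. Their cost is $\frac12a(p^{cv})^2+bp^{cv}$, with $a>0$ and marginal cost below VOLL.

### B. Social optimum and assumptions

The system cost is the expected sum of capital, operating, CER and lost-load costs. A *social optimum* minimizes it. An optimum is *symmetric* if investors of the same type act alike. Such an optimum exists by convexity.

Let $\lambda$ be a shadow price of the power balance, divided by the scenario probability. By duality, each plant in a social optimum is operated optimally at the fixed prices $\lambda$ and earns zero profit at those prices [1, Proposition 1]. We assume:

- **A1.** The slope $a^\omega[t]=a^\omega$ is constant within each day, as in the calibration of [1].
- **A2.** For every store and hour, $(1-\eta_i)\lambda+c_i^{ch}+\eta_ic_i^{dis}>0$.
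- **A3.** CERs can cover demand: $D\le\gamma\bar p^{cv}$.

A2 says that simultaneous charging and discharging loses money. It holds for lossy stores at positive prices, and for positive cycling costs at nonnegative prices. Section V-B removes A3 at the cost of an additional term.

## III. Incentive Bill and Market Efficiency

Put $\langle f,g\rangle=\mathbb E_\omega\sum_ta^\omega f^\omega[t]g^\omega[t]$, with norm $\|\cdot\|$. The *saving* $\Gamma$ of a plan is the least system cost without LERs minus the system cost of the plan. At a social optimum, let $\Gamma^*$ be the saving, let $Y=\sum_i\tilde A_i$, and let

$$B=\tfrac12\sum_i\|\tilde A_i\|^2$$

be the incentive bill of the PI-mechanism.

Without the incentive, the equilibrium selected in [1, Proposition 3] maximizes the potential

$$\Gamma-\tfrac12\sum_i\|\tilde A_i\|^2. \tag{1}$$

We call it the *P-equilibrium*. Its outputs $\tilde A_i$ are unique by strict concavity, and hence so is its saving $\Gamma^P$. By the price of anarchy we mean $\Gamma^*/\Gamma^P$.

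**Definition 1 (Worst-case ratio).** A number $K$ is an *upper bound* for a class of markets if, for every $N\ge1$, each market in the class with at least $N$ investors of every type satisfies

$$B\le\frac KN\,\Gamma^*,\qquad \Gamma^*\le\Big(1+\frac K{2N}\Big)\Gamma^P \tag{2}$$

at every symmetric social optimum. It is a *lower bound* if, for every $N$ and $\varepsilon>0$, some such market has $\Gamma^*>0$ and satisfies

$$B\ge\Big(\frac KN-\varepsilon\Big)\Gamma^*,\qquad \Gamma^*\ge\Big(1+\frac K{2N}-\varepsilon\Big)\Gamma^P$$

at every social optimum. If it is both, it is the *exact ratio*.

Both inequalities in (2) follow from a comparison of individual outputs with their sum.

**Proposition 1.** *No load is shed at a social optimum. If a social optimum satisfies $\sum_i\|\tilde A_i\|^2\le s\|Y\|^2$ with $s\ge0$, then $B\le s\Gamma^*$ and $\Gamma^*\le(1+s/2)\Gamma^P$.*

For the converse, take one scenario with $a=1$ and finitely many plants with nonzero outputs $A_i$. Each store has a fixed duration and $c_i^{dis}>0$. Call this family *stable* if there is a price vector $\lambda>0$ such that every plant's schedule maximizes its operating profit at the prices $\lambda+v$, for all sufficiently small $v\in\operatorname{span}\{A_j\}$.

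**Proposition 2.** *For a stable family, $\sum_i\|A_i\|^2/\|\sum_iA_i\|^2$ is a lower bound for the markets that use these technologies with arbitrary capital costs. The markets that show this have positive prices.*

## IV. Storage Investors

### A. Ordering by duration

**Proposition 3.** *Let stores $i$ and $j$ be operated optimally at common prices that satisfy A2.*

*(i) If $\tau_i\le\tau_j$, then*

$$\langle A_i+\beta_i|A_i|,\;A_j\rangle\ge0. \tag{3}$$

*(ii) Suppose that both efficiencies are at least $\eta$, and that the durations differ by a factor of at most $1+2\eta h$, where $0\le h<1$. Then $\langle A_i,A_j\rangle\ge0$ and*

$$\beta_i\beta_j\langle|A_i|,|A_j|\rangle\le\frac{1+h}{1-h}\,\beta(\eta)^2\,\langle A_i,A_j\rangle. \tag{4}$$

*(iii) If the durations and the efficiencies are equal, then $A_iA_j\ge0$ in every hour.*

The quantity $A_i+\beta_i|A_i|$ is a positive multiple of the hourly fall in the state of charge of store $i$. So (3) says that, on balance, the shorter store empties when the longer one supplies. Since (3) is linear in $A_j$, it can be summed over all longer stores.

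### B. A given number of durations

For $K\ge1$ and $0\le r<1$, define

$$\Psi(K,r)=\sup_{\alpha>0}\frac{K+\alpha^2}{1-2r\alpha+\alpha^2}=\frac{K+1+\sqrt{(K-1)^2+4Kr^2}}{2(1-r^2)}. \tag{5}$$

Both expressions give the larger root of $(x-K)(x-1)=r^2x^2$.

**Proposition 4.** *Consider storage-only markets, with $T$ arbitrary, in which every store has one of $m$ durations. Suppose that the stores with the $k$-th longest duration have efficiency at least $\eta_k$. Put $K_1=1$ and $K_k=\Psi(K_{k-1},\beta(\eta_k))$. Then $K_m$ is an upper bound, and*

$$K_m\le e\prod_{k=2}^m\frac{(1+\eta_k)^2}{4\eta_k}.$$

*For $m\le3$, $K_m$ is the exact ratio. In particular, $K_2=(1+\eta_2)/(2\eta_2)$.*

Two lossy technologies can therefore already make the bill exceed the saving. The efficiency of the longest duration does not enter. For example, pairing a battery with an inefficient long-duration store has the same worst case as pairing it with an efficient one.

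### C. A given range of durations

The next result depends only on the spread of the durations, so investors may choose their durations freely within a range.

**Proposition 5.** *Let $\eta\in[1/2,1)$, $\beta=\beta(\eta)$ and $R\ge1$. Consider storage-only markets, with $T$ and the number of types arbitrary, in which all efficiencies are at least $\eta$ and any two durations differ by a factor of at most $R$. Then $eR^{9\beta^2}$ is an upper bound and $c_\eta R^{\beta^2/7}$ is a lower bound, where $c_\eta>0$ depends only on $\eta$.*

In the lower-bound example, one long store discharges steadily while ever shorter stores cycle. At a random time, the partial sums of their outputs form a walk, to which the losses give a downward drift. The walk stops at zero. Net supply becomes exponentially small in the number of stores, while the long store keeps collecting its incentive.

## V. Joint Investment in VRE and ES

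### A. Concentration of renewable output

Let $V\ge0$ and $Z$ be the sums of $\tilde A_i$ over the VRE investors and the ES investors. We say that $V$ has *concentration at most $F$* if, in every scenario,

$$T\sum_tV[t]^2\le F\Big(\sum_tV[t]\Big)^2. \tag{6}$$

Flat output has $F=1$, and a twelve-hour half-sine profile has $F\approx2.5$. Every nonnegative profile satisfies (6) with $F=T$. Without curtailment, the triangle inequality shows that (6) holds whenever it holds for each $\nu_i$.

**Proposition 6.** *Let $\eta\in(0,1]$, $F\ge1+\eta$, and*

$$r=\sqrt{\frac{F-1}{F-1+\eta^2}}.$$

*Consider markets with any VRE types whose symmetric social optima satisfy (6).*

*(i) Suppose that the stores satisfy the conditions of Proposition 4 or 5, with upper bound $K$. Suppose also that $\sum_tZ^+\ge\eta\sum_tZ^-$ in every scenario at these optima. Then $\Psi(K,r)$ is an upper bound.*

*(ii) If all stores have the same duration and efficiency $\eta$, then $1/(1-r)$ is an upper bound. It is the exact ratio for rational $F$ when $T$ is unrestricted. With $F=T\ge2$, it is the exact ratio for all $T$-hour markets with such storage.*

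For large $F$, this ratio is about $2F/\eta^2$. Concentrated VRE thus raises the worst-case bill much faster than diverse storage does.

### B. Retirement of CERs

When A3 fails, the incentive is also paid on lost load, and output in shortage hours may earn no social surplus. The upper bounds survive with a correction for those hours.

**Proposition 7.** *Drop A3, and let every type have at least $N$ investors. Take a symmetric social optimum that assigns all lost load to VRE investors and satisfies the conditions of Proposition 6, with resulting constant $K'$. Let $\mathcal H$ be the set of hours with $\lambda+aD\ge\mathrm{VOLL}$. Then*

$$2(\Gamma^*-\Gamma^P)\le B\le\frac{K'}N\Big(\Gamma^*+\tfrac12\|Y\mathbf 1_{\mathcal H}\|^2\Big).$$

## VI. Numerical Values

The table evaluates the formulas at $\eta=0.88$, the battery efficiency used in [1]. The entries are worst cases over demand and costs, not estimates for a particular market.

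| Market | Ratio $K$ | $\Gamma^P/\Gamma^*$, $N=1$ | $\Gamma^P/\Gamma^*$, $N=5$ |
|---|---|---|---|
| ES, two durations | 1.068 | 65.2% | 90.3% |
| ES, three durations | 1.113 | 64.2% | 90.0% |
| ES, any durations from 1 to 24 hours | below 1.36 | above 59.5% | above 88.0% |
| VRE with $F=2.5$, one ES technology | 5.32 | 27.3% | 65.3% |
| Any VRE with $T=24$, one ES technology | 60.9 | 3.2% | 14.1% |

The third row uses the recursion of Appendix V with seven groups. By (2), the saving covers the bill once $N\ge K$. Two investors per type suffice in the storage-only rows. In the fourth row, six suffice and five may not.

## VII. Conclusion

Under A1–A3, one ratio controls both the cost of the supply incentive and the loss from withdrawing it. In storage-only markets with efficiencies in $[1/2,1)$, its worst case grows as a power of the range of durations, with an exponent quadratic in the loss index. With VRE and one storage technology, it grows linearly with the concentration of renewable output.

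We have not determined the exact ratio for four or more durations, or the constant in the exponent of Proposition 5. The storage-only lower bounds use many periods, and the power-law example uses a very wide range of prices. Limits on either may allow better guarantees. Slopes that vary within a day, network congestion, and generalized equilibria other than those selected in [1] are not covered.

## Appendix I: Proof of Proposition 1

**No lost load.** A2 excludes simultaneous charging and discharging, since reducing the charge by $\varepsilon$ and the discharge by $\eta_i\varepsilon$ would raise profit. Likewise, a store does not charge at the highest price of the day. It would gain by reducing that charge by $\varepsilon$ and its next discharge by $\eta_i\varepsilon$.

If load is shed in some hour, then $\lambda=\mathrm{VOLL}$, the highest possible price, and $p^{cv}=\gamma\bar p^{cv}$. By A3, $\sum_iA_i<0$ in that hour. So some store charges, a contradiction.

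**The two bounds.** Let $x_i$ and $y_i$ be the outputs $\tilde A_i$ at the P-equilibrium and at the optimum. Put $X=\sum_ix_i$, $\sigma^2=\sum_i\|x_i\|^2$ and $d=\|Y-X\|$.

Under A3, the zero plan is feasible, and $\Gamma$ is a linear function of the plan minus $\frac12\|\sum_i\tilde A_i\|^2$. Scaling a maximizer toward zero cannot increase its objective. Applied to $\Gamma$ and to (1), this gives

$$\Gamma^*\ge\tfrac12\|Y\|^2,\qquad \Gamma^P\ge\tfrac12\|X\|^2+\sigma^2.$$

The first inequality yields $B\le s\Gamma^*$.

The first-order condition for (1), in the direction of the optimum, gives

$$\Gamma^*-\Gamma^P\le\sum_i\langle x_i,y_i-x_i\rangle-\tfrac12d^2. \tag{7}$$

By Cauchy–Schwarz, the right side is at most

$$\sigma\sqrt s\,(\|X\|+d)-\sigma^2-\tfrac12d^2\le\tfrac s4\|X\|^2+\tfrac s2\sigma^2\le\tfrac s2\Gamma^P.\qquad\blacksquare$$

**Reduction used below.** At a symmetric optimum, merge the plants of each type. This preserves durations, efficiencies, total output and optimality at $\lambda$. It multiplies $\sum_i\|\tilde A_i\|^2$ by at least $N$. To show that $K$ is an upper bound, it therefore suffices to prove

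$$\sum_i\|\tilde A_i\|^2\le K\|Y\|^2 \tag{8}$$

for the merged plants.

## Appendix II: Proof of Proposition 2

**Step 1: Plant sizes.** By stability, plant $i$ has nonnegative operating profit at $\lambda-\varepsilon A_i$. Its operating profit at $\lambda$ is therefore positive, and $\langle\lambda,A_i\rangle>0$. Hence $\sum_i\alpha_iA_i\neq0$ for every nonzero $\alpha\ge0$.

Choose such an $\alpha$ to maximize $\sum_i\|\alpha_iA_i\|^2/\|\sum_i\alpha_iA_i\|^2$, and call the maximum $K$. It suffices to show that $K$ is a lower bound. Discard plants with $\alpha_i=0$, and put $y_i=\alpha_iA_i$ and $Y=\sum_iy_i$. Stationarity gives

$$\|y_i\|^2=K\langle Y,y_i\rangle. \tag{9}$$

Scale $\alpha$ down so that all price perturbations below are covered by stability and leave prices positive.

**Step 2: The market.** Let $s=K/N$, $\theta=1/(2+s)$ and $n>N$. Take $a=1$, $b=0$ and $D=\lambda+Y$, and take $\gamma\bar p^{cv}$ and then VOLL large. For each plant, create two types with its technology:

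- Type $i$ has $N$ investors. The capital cost of the plant producing $y_i$ equals its operating profit at $\lambda$.
- Type $i'$ has $n$ investors. The same plant costs $\theta(1/N-1/n)\|y_i\|^2$ more.

Let the investors of each type $i$ share $y_i$. Then $p^{cv}=\lambda$, and every investor maximizes its profit at $\lambda$. This plan is thus socially optimal, A1–A3 hold, and

$$\Gamma^*=\tfrac12\|D\|^2-\tfrac12\|\lambda\|^2-\langle\lambda,Y\rangle=\tfrac12\|Y\|^2.$$

**Step 3: The P-equilibrium.** Let each investor of type $i$ supply $\theta y_i/N$, and each investor of type $i'$ supply $\theta y_i/n$. Total output is $X=2\theta Y$, and the price is $\pi=\lambda+s\theta Y$.

For an investor with output $x$, the gradient of (1) is its profit function at the fixed prices $\pi-x$. Its schedule is optimal at these prices by stability. Its profit there is zero by (9) and the choice of capital costs, so its capacity is optimal too. Taking on lost load is unprofitable. Hence this plan maximizes the concave function (1).

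The zero-profit identities give $\Gamma^P=\frac12\|X\|^2+\sum\|x\|^2$, where the sum runs over all investors. Therefore

$$\frac{\Gamma^P}{\Gamma^*}=4\theta^2+2\theta^2\Big(s+\frac Kn\Big)\longrightarrow\frac2{2+s}\qquad(n\to\infty).$$

Every social optimum has the same $Y$, by strict convexity of the CER cost. At each of them, $B/\Gamma^*=\sum_i\|\tilde A_i\|^2/\|Y\|^2$. Proposition 1 now gives $B/\Gamma^*\ge2(\Gamma^*/\Gamma^P-1)$, and the right side tends to $s$. $\blacksquare$

## Appendix III: Proof of Proposition 3

By A1, it suffices to treat one day with $a=1$. Regard the day as a cycle. We may assume that both stores are active on this day, and we normalize their powers to one. Write $\mathrm{ch}_i,\mathrm{dis}_i\in[0,1]$ for the schedule. At most one of them is positive in each hour. The deliverable energy lies in $[0,\tau_i]$ and changes by $\eta_i\mathrm{ch}_i-\mathrm{dis}_i$ per hour.

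**Step 1: Thresholds.** By linear programming duality, a feasible schedule is optimal if and only if there are multipliers $u_i[t]$ with the following properties. Put $\underline\pi_i=\eta_iu_i-c_i^{ch}$ and $\overline\pi_i=u_i+c_i^{dis}$.

- $\mathrm{ch}_i=1$ if $\lambda<\underline\pi_i$, and $\mathrm{ch}_i=0$ if $\lambda>\underline\pi_i$.
- $\mathrm{dis}_i=1$ if $\lambda>\overline\pi_i$, and $\mathrm{dis}_i=0$ if $\lambda<\overline\pi_i$.
- Between hours, $u_i$ rises only if the store is full and falls only if it is empty.

We claim that $\underline\pi_i<\overline\pi_i$ throughout. The difference $\overline\pi_i-\underline\pi_i$ is nondecreasing in $u_i$, so consider a maximal interval on which $u_i$ is smallest. Either it is the whole day, or the store goes from empty to full on it. In both cases the store charges in some hour of the interval. In that hour $\eta_iu_i\ge\lambda+c_i^{ch}$, so

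$$\eta_i(\overline\pi_i-\underline\pi_i)\ge(1-\eta_i)\lambda+c_i^{ch}+\eta_ic_i^{dis}>0.$$

**Step 2: Intervals of cross-charging.** For either ordering $(i,j)$ of the two stores, let $H_{ij}=\{t:\underline\pi_i\ge\overline\pi_j\}$. This set contains every hour in which $i$ charges and $j$ discharges. By Step 1, $H_{ij}$ and $H_{ji}$ are disjoint, and on $H_{ij}$

$$\mathrm{dis}_i>0\Rightarrow\mathrm{dis}_j=1,\qquad \mathrm{ch}_j>0\Rightarrow\mathrm{ch}_i=1. \tag{10}$$

Outside $H_{ij}\cup H_{ji}$ we have $A_iA_j\ge0$, and all the claimed inequalities hold hour by hour. It remains to prove them on each maximal interval $I$ of $H_{ij}$, for both orderings. Put

$$x=\sum_I\mathrm{ch}_i\mathrm{ch}_j,\qquad y=\sum_I\mathrm{dis}_i\mathrm{dis}_j,\qquad z=\sum_I\mathrm{ch}_i\mathrm{dis}_j.$$

By (10), $x=\sum_I\mathrm{ch}_j$, $y=\sum_I\mathrm{dis}_i$ and $\sum_I\mathrm{dis}_i\mathrm{ch}_j=0$. Also $\sum_I\mathrm{ch}_i\ge x+z$ and $\sum_I\mathrm{dis}_j\ge y+z$. The changes in deliverable energy over $I$ therefore satisfy

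$$\Delta_i\ge\eta_i(x+z)-y,\qquad \Delta_j\le\eta_jx-y-z. \tag{11}$$

If $I$ is the whole day, both changes vanish. Otherwise $\underline\pi_i-\overline\pi_j$ rises at the start of $I$, so $i$ is full or $j$ is empty there. At the end of $I$, similarly, $i$ is empty or $j$ is full. Thus one of the following holds:

- (a) $\Delta_i=-\tau_i$, and hence $y\ge\tau_i$.
- (b) $\Delta_j=\tau_j$, and hence $x\ge\tau_j$.
- (c) $\Delta_i\le0\le\Delta_j$.

**Step 3: Part (i).** For either store, $A+\beta|A|=(1+\beta)(\mathrm{dis}-\eta\,\mathrm{ch})$.

Suppose first that the charging store $i$ is the shorter one. We need $y+\eta_ix-\eta_iz\ge0$. In cases (a) and (c), (11) gives $y\ge\eta_iz$. In case (b), it gives $x\ge z$.

Suppose next that the discharging store $j$ is the shorter one. We need $y+\eta_jx-z\ge0$. In cases (b) and (c), (11) gives $z\le\eta_jx$. The same holds in case (a), because

$$y+z-\eta_jx\le-\Delta_j\le\tau_j\le\tau_i\le y.$$

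**Step 4: Parts (ii) and (iii).** Put $w=x+y$. Then $\sum_IA_iA_j=w-z$ and $\sum_I|A_iA_j|=w+z$.

In case (a), $\Delta_i-\Delta_j\le\tau_j-\tau_i\le2\eta h\,y$. In case (b), $\Delta_i-\Delta_j\le\tau_i-\tau_j\le2\eta h\,x$. In case (c), $\Delta_i-\Delta_j\le0$. By (11), in every case

$$(1+\eta_i)z\le(\eta_j-\eta_i)x+2\eta h\,w.$$

With equal efficiencies and $h=0$, this gives $z=0$ and proves (iii).

In general, let $\zeta=(\eta_j-\eta_i)^+/(1+\eta_i)\le\beta(\eta)$. Since $2\eta/(1+\eta_i)\le1-\beta(\eta)\le1-\zeta$, we get $z\le(\zeta+h(1-\zeta))w$. Hence

$$w-z\ge(1-\zeta)(1-h)w\ge0,\qquad w+z\le(1+\zeta)(1+h)w.$$

It remains to check that $\beta_i\beta_j(1+\zeta)/(1-\zeta)\le\beta(\eta)^2$. This is clear if $\zeta=0$. Otherwise $\eta_j>\eta_i$, and

$$\beta_j\frac{1+\zeta}{1-\zeta}=\frac{1-\eta_j}{1-\eta_j+2\eta_i}\le\frac{1-\eta_i}{1+\eta_i}=\beta_i.\qquad\blacksquare$$

## Appendix IV: Proof of Proposition 4

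### Part 1: Upper bound

By (5), if $\langle f,g\rangle\ge-r\|f\|\|g\|$, then

$$K\|f\|^2+\|g\|^2\le\Psi(K,r)\|f+g\|^2. \tag{12}$$

Divide the stores into groups $1,\dots,m$ in order of decreasing duration. Suppose that Proposition 3(ii) applies within group $k$, with coefficient $r_k^2<1$ on the right of (4). Let $Z_k=\sum A_i$ and $G_k=\sum\beta_i|A_i|$, both summed over group $k$. Summing Proposition 3(ii) over all pairs in the group gives

$$\sum_{i\in\text{group }k}\|A_i\|^2\le\|Z_k\|^2,\qquad \|G_k\|\le r_k\|Z_k\|.$$

Put $Y_k=Z_1+\dots+Z_k$. Summing (3) gives $\langle Z_k+G_k,Y_{k-1}\rangle\ge0$. Hence $\langle Z_k,Y_{k-1}\rangle\ge-r_k\|Z_k\|\|Y_{k-1}\|$. Induction with (12) yields

$$\sum_{l\le k}\|Z_l\|^2\le K_k\|Y_k\|^2,\qquad K_1=1,\quad K_k=\Psi(K_{k-1},r_k).$$

This proves (8) with $K=K_m$.

The equation $(K_k-K_{k-1})(K_k-1)=r_k^2K_k^2$ can be rewritten as

$$(1-r_k^2)K_k=K_{k-1}\Big(1+\frac1{K_{k-1}}-\frac1{K_k}\Big).$$

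Using $1+v\le e^v$ and telescoping, we obtain

$$K_m\le e\prod_{k=2}^m(1-r_k^2)^{-1}. \tag{13}$$

For Proposition 4, group equal durations and take $h=0$ and $r_k=\beta(\eta_k)$.

### Part 2: Nested fleets

We cut the cyclic day into intervals of rational length, called *runs*. Rescaling time turns the lengths into whole hours. A run is *up* or *down*, and *live* or *dead*. Up-runs are always live. A *nested fleet* of $m$ stores has the following structure.

- Level 1 consists of one up-run and one dead down-run, which count as siblings.
- Level $k\ge2$ leaves dead runs intact. It divides each live run into at least three alternating children, the first and last of the parent's kind.
- Siblings of the same kind have equal lengths, and are all live or all dead.
- On level-$k$ runs, store $k$ discharges at full power if the run is up, and charges at full power if it is down and live. On a dead run it charges at a constant feasible rate, the same for siblings.
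- For $k\ge2$, store $k$ is full at the start and empty at the end of each up-run of level $k-1$.

**Lemma 1.** *With $c^{ch}=0$ and $c^{dis}=1$, every feasible nested fleet is stable.*

*Proof.* Give hour $t$ the rank $\sum_k2^{m-k}\mathbf 1[t\text{ lies in a level-}k\text{ up-run}]$. Every hour of an up-run outranks every hour of a sibling down-run.

The same holds for an up-run and an adjacent down-run of the same level. Indeed, at the first level where they are separated, they lie in siblings. These siblings have the same kinds as the two runs, because end children inherit the parent's kind.

Let $\lambda=M^{\text{rank}}$ with $M>1+\max_k1/\eta_k$. If $t$ outranks $t'$, then $\lambda[t]>\lambda[t']/\eta_k+1$ for every $k$. On each run $Q$ of level $k-1$, or on the whole day if $k=1$, set

$$u_k=\eta_k^{-1}\max\{\lambda[t]:t\in Q\text{ lies in a level-}k\text{ down-run}\}.$$

On level-$k$ up-runs, $\lambda>\overline\pi_k$. On down-runs, $\lambda\le\underline\pi_k<\overline\pi_k$, with $\lambda=\underline\pi_k$ on dead ones. The multiplier rises only on entering an up-run of level $k-1$, where the store is full. It falls only on leaving one, where the store is empty. These are the optimality conditions of Appendix III.

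Any vector in the span of the outputs is constant on each set of dead siblings. A small perturbation of this kind preserves the equalities and strict inequalities just used, with $u_k$ given by the same formula. $\blacksquare$

### Part 3: Sharpness for $m\le3$

By continuity of $\Psi$, we may assume that the efficiencies are rational, raising them slightly if needed. Give the level-1 up-run length $\tau_1=1$, and let the length $L$ of the level-1 down-run tend to infinity. All stores refill there at rates $O(1/L)$, so this run contributes $O(1/L)$ to every squared norm. The case $m=1$ is immediate from Lemma 1 and Proposition 2.

For $k=2,3$, divide each up-run of level $k-1$ into $n+1$ up-runs of length $\tau_k$ and $n$ dead down-runs of length $\tau_k/\eta_k$. This determines $\tau_k$. Take powers $1$, $1$ and $2\alpha$.

As $n\to\infty$, up-children occupy a fraction $(1-\beta_k)/2$ of their parent. Total output tends to zero on the dead runs created at level 2. On the children of level-2 up-runs it equals $2\pm2\alpha$. Hence

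$$\frac{\sum_k\|A_k\|^2}{\|\sum_kA_k\|^2}\longrightarrow\frac{2+2(1-\beta_2)\alpha^2}{2(1-\beta_2)(1-2\beta_3\alpha+\alpha^2)}=\frac{K_2+\alpha^2}{1-2\beta_3\alpha+\alpha^2},$$

where $K_2=1/(1-\beta_2)$. The supremum over $\alpha$ is $K_3$, and omitting the third store gives $K_2$. Lemma 1 and Proposition 2 complete the proof. $\blacksquare$

## Appendix V: Proof of Proposition 5

### Part 1: Upper bound

Take $h=1/3$, and group the durations into geometric bands of ratio $q=1+2\eta/3\ge4/3$. There are at most $1+\lfloor\ln R/\ln q\rfloor$ groups. Part 1 of Appendix IV applies with $r_k^2=2\beta^2\le2/9$. By (13), an upper bound is $eR^g$, where

$$g=\frac{-\ln(1-2\beta^2)}{\ln q}\le\frac{18\beta^2}{7\ln(4/3)}<9\beta^2.$$

### Part 2: Lower bound

Assume first that $\eta$ is rational. We build a nested fleet of $m=1+\lfloor\log_{10}R\rfloor$ stores, with efficiency $\eta$ and durations $\tau_k=10^{1-k}$. Put $\delta=1/9$. Store 1 has power $1+\delta$, and the others have power 1. Level 1 is as in Appendix IV, so its down-run can be made negligible.

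On the level-1 up-run, let $\sigma_k=+1$ or $-1$ according to whether the level-$k$ run is up or down. Put $H_k=\sigma_1+\dots+\sigma_k$. A newly created down-run of level $k$ is declared dead exactly when $H_k=0$ on it.

**Step 1: Dividing a run.** On each newly created level-$k$ run, store $k$ will move a fraction $x\in[1/2,1]$ of its energy capacity. The run has length $x\tau_k$ if it is up and $d(x)\tau_k/\eta$ if it is down. Here

$$d(x)=x\ \text{ for a live run},\qquad d(x)=\frac{x+\delta}{1+\delta}\ \text{ for a dead run}.$$

Since $d(x)\ge x$, the rates are feasible.

Give a live parent $n$ children of the opposite kind with fraction $y$, and $n+1$ children of its own kind with fraction $y'=(1+ny)/(n+1)\in[y,1]$. The alternating partial sums $y',\,y'-y,\,2y'-y,\dots$ stay in $[0,1]$ and end at 1. So store $k$ passes feasibly between full and empty.

The total length of the children is $(\ell_0+nf(y))\tau_k$. Here $f(y)=y+d(y)/\eta$, and $\ell_0$ is $1$ for an up-parent and $1/\eta$ for a down-parent. The parent has length at least $5\ell_0\tau_k$, so $nf(y)$ must equal a given rational number that is at least 4.

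We have $f(1)\le3$ and $f(1/2)\le\frac23f(1)$. The intervals $[nf(1/2),nf(1)]$ for $n\ge2$ therefore cover $[4,\infty)$. Thus a suitable $n$ and a rational $y\in[1/2,1]$ exist.

**Step 2: Total output.** Let $Y=\sum_kA_k$. On runs that are live at level $m$, $Y=H_m+\delta$.

On a run that dies at level $k$, the longer stores supply $1+\delta$. Store $k$ charges at rate $x/d(x)$, and each store $j>k$ refills at rate $10^{k-j}/d(x)\le1$. Hence

$$Y=1+\delta-\frac{x+\delta(1-10^{k-m})}{d(x)}=\frac{\delta\,10^{k-m}}{d(x)}\in[0,10^{k-m}]. \tag{14}$$

**Step 3: Drift.** Choose a time uniformly in the level-1 up-run. Let $\ell_k$ be the length of its level-$k$ run, and put

$$w_k=\sigma_k\tau_k/\ell_k,\qquad W_k=H_k+(1+\beta)\delta w_k.$$

Condition on a live run of level $k-1$. The signs of its children sum to $\sigma_{k-1}$, so $\mathbb Ew_k=w_{k-1}/10$.

Let $\phi$ be the fraction of this run occupied by up-children. Over the run, store $k$ loses deliverable energy $\sigma_{k-1}\tau_k$, and it charges at rate at most one. Thus $\phi-\eta(1-\phi)\le w_{k-1}/10$, which means

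$$\mathbb E(\sigma_k+\beta)\le(1+\beta)w_{k-1}/10.$$

Since $(1+\delta)/10=\delta$, it follows that $\mathbb E(W_k-W_{k-1})\le-\beta$.

On newly created runs, $w_k\in[-2\eta,2]$. The increment $W_k-W_{k-1}$ therefore lies in an interval of length $2+4\delta=22/9$. Hoeffding's lemma [10] states that $\mathbb Ee^{\theta\xi}\le\exp(\theta\mathbb E\xi+\theta^2l^2/8)$ if $\xi$ lies in an interval of length $l$. With $\theta=2\beta/3$, it gives

$$\mathbb Ee^{\theta(W_k-W_{k-1})}\le\mu:=e^{-\beta^2/3}.$$

**Step 4: Conclusion.** Below, $C$ denotes constants that depend only on $\eta$. Iterating Step 3 and using $|W_k-H_k|\le1$, we get

$$\mathbb E\big[e^{\theta H_k};\ \text{live at level }k-1\big]\le C\mu^k.$$

So the probability of dying at level $k$ is at most $C\mu^k$. Live runs have $H_m\ge1$, so they contribute at most $C\mu^m$ to $\mathbb EY^2$. By (14) and $100\mu>2$,

$$\mathbb EY^2\le C\mu^m+C\sum_{k\le m}\mu^k100^{k-m}\le C\mu^m.$$

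The level-1 up-run has length one, and store 1 alone has squared norm at least one. For large $L$, the ratio in Proposition 2 is therefore at least

$$\mu^{-m}/C\ge R^{\beta^2/(3\ln10)}/C.$$

Lemma 1 and Proposition 2 give the claim, since $3\ln10<7$. This strict inequality also lets us replace an irrational $\eta$ by a slightly larger rational one. $\blacksquare$

## Appendix VI: Proof of Proposition 6

**Part (i).** Fix a scenario, and let a bar denote the average over its hours. We show that

$$-\overline{VZ}\le r\big(\overline{V^2}\;\overline{Z^2}\big)^{1/2}. \tag{15}$$

We may assume $\overline V=1$, so that $\overline{V^2}\le F$. Put

$$c=\frac{\eta F}{F-1+\eta^2},\qquad Q(v)=(v-\eta c)^2+(1-\eta^2)c^2\Big(1-\frac vF\Big)^2.$$

The condition $F\ge1+\eta$ gives $(1+\eta)c\le F$. Hence, for $v\ge0$,

$$Q(v)-(c-v)^2=2c(1-\eta)v\Big(1-\frac{(1+\eta)c}F\Big)+\frac{(1-\eta^2)c^2v^2}{F^2}\ge0.$$

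Also $Q(v)\ge(v-\eta c)^2$. Using $\overline{Z^+}\ge\eta\overline{Z^-}$ and Cauchy–Schwarz,

$$-\overline{VZ}\le\overline{(V-\eta c)Z^-+(c-V)Z^+}\le\big(\overline{Q(V)}\;\overline{Z^2}\big)^{1/2}.$$

The average $\overline{Q(V)}$ is an affine function of $\overline{V^2}$ with slope at least one. At $\overline{V^2}=F$ it equals $F-\eta c=r^2F$. Thus $\overline{Q(V)}\le r^2\overline{V^2}$, which proves (15).

Summing over scenarios with A1 and Cauchy–Schwarz gives $\langle V,Z\rangle\ge-r\|V\|\|Z\|$. VRE outputs are nonnegative, and the storage upper bounds use only optimality at $\lambda$. By (12),

$$\sum_i\|\tilde A_i\|^2\le\|V\|^2+K\|Z\|^2\le\Psi(K,r)\|Y\|^2.$$

This is (8).

**Part (ii).** By Proposition 3(iii), no store charges while another discharges. Hence $\sum_tZ^+=\eta\sum_tZ^-$, and part (i) gives the upper bound $\Psi(1,r)=1/(1-r)$.

For the lower bound, write $F=T/n$. Let VRE be equally available in the first $n$ hours and unavailable otherwise. A store of power one and duration $\eta n$ charges at full power in those hours. In the other hours it discharges at rate $\eta/(F-1)\le1$.

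Take $c^{ch}=0$ and $c^{dis}=1$. Let the price be $1$ in the first $n$ hours and $M>1+1/\eta$ afterwards. The constant multiplier $u=M-1$ certifies the storage schedule, and full VRE output is optimal. Both facts persist when the two price levels are perturbed slightly, so the family is stable.

The cosine of the angle between the two outputs is $-(1+\eta^2/(F-1))^{-1/2}=-r$. Scaling them to equal norms gives the ratio $1/(1-r)$, and Proposition 2 applies. Prices in the resulting markets are positive, so there is no curtailment and (6) holds. Taking $n=1$ gives the statement for fixed $T$. $\blacksquare$

## Appendix VII: Proof of Proposition 7

Inequality (7) does not use A3. Since $\langle x_i,y_i-x_i\rangle\le\frac14\|y_i\|^2$, it gives $\Gamma^*-\Gamma^P\le B/2$.

The proof of (8) in Appendix VI does not use A3 either, provided that the stores carry no lost load. Thus $B\le\frac{K'}{2N}\|Y\|^2$. It remains to show that $\Gamma^*\ge\frac12\|Y\mathbf 1_{\mathcal H^c}\|^2$.

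Let $C(q)$ be the least hourly cost of meeting residual demand $q\ge0$ with CERs and load shedding. This function is convex. Its derivative is $aq+b$ below $\gamma\bar p^{cv}$ and VOLL above. Put $A=\sum_iA_i$ and $q^*=D-A$. The plants earn zero profit at $\lambda$, so

$$\Gamma^*=\mathbb E_\omega\sum_t\big[C(D)-C(q^*)-\lambda A\big].$$

Every term is nonnegative, because $\lambda$ is a subgradient of $C$ at $q^*$.

Outside $\mathcal H$ no load is shed, so $A=Y$. If $A>0$, then $C'(q)\ge\lambda+a(q-q^*)$ for almost all $q\in[q^*,D]$. Above CER capacity, this uses $\mathrm{VOLL}>\lambda+aD$. If $A<0$, then $C'(q)\le\lambda-a(q^*-q)$ for almost all $q\in[D,q^*]$. In both cases, integration shows that the term is at least $\frac12aY^2$. $\blacksquare$
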